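# A SHORT PROOF OF HIGHER-ORDER OPTIMALITY CONDITIONS FOR DEGENERATE UNCONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zadachyn's necessary and sufficient conditions for a minimum with a singular Hessian, including the growth estimate of mixed order. As in the original theorems, the function is of class $C^p$, where $p\ge4$ is even, and its derivatives of even orders $2,\dots,p-2$ at the point vanish on the kernel of the Hessian. Both theorems follow from one second-order Taylor identity, centred at a variable point of that kernel. Under the same assumptions, the sufficient conditions are also necessary for the growth estimate.

**Key words:** degenerate minimum, higher-order optimality conditions, pseudoinverse matrix, Newton step.

**2010 Mathematics Subject Classification:** 49K10, 90C30, 90C46.

## 1. Introduction

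When the Hessian at a critical point is positive semidefinite and singular, the behaviour of the function on its kernel does not decide whether the point is a minimum. A small displacement across the kernel may cancel the growth along it. Zadachyn [1, Theorems 2.1 and 2.2] measured this effect by a form of even degree $p$ containing the pseudoinverse of the Hessian. Under suitable vanishing conditions on the lower derivatives, nonnegativity of the form is necessary for a minimum. Its positivity gives growth of order $p$ along the kernel and of order two across it.

The proof of necessity in [1] takes its main steps from the earlier paper [2], which I know only through the account in [1]. The proof of sufficiency expands the function to order $p$ in all variables, estimates four remainders, and treats three cases.

Several other works are close to this subject. The fourth-order criterion goes back at least to Koiter's theory of elastic stability [3], and Cushing [4] gave tests for a one-dimensional kernel. Montaldi and Tokieda [5, Lemma 8] prove a related criterion for analytic functions by the splitting and curve selection lemmas. The most elementary earlier method I know rescales the kernel and its complement at different rates. It is used by Gortler, Holmes-Cerfon and Theran [6, Section 6.3] for a fourth derivative test, and by Bras [7, Theorems 7 and 8] for expansions at a degenerate minimum. To obtain the theorems of [1] in that way, one sorts the mixed Taylor terms by weight, shows that those of low weight vanish, passes to a uniform limit, and completes a square.

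The purpose of this note is to prove both theorems of [1], for every even $p\ge4$, with fewer steps. We complete the square *before* making any expansion of high order. After that, only the function and its gradient have to be expanded, and only on the kernel. There are no mixed terms to sort and no cases, and neither a compactness argument nor the implicit function theorem is needed.

The ingredients are classical. Eliminating the nondegenerate variables is the idea of the Lyapunov–Schmidt reduction and of the splitting lemma [8]. We replace exact elimination by one Newton step with a frozen Hessian, and the resulting correction is the familiar one given by the Newton decrement [9, Section 9.5]. Completing a square with the pseudoinverse appears in [1], and Newton steps on the complement of the kernel are used for computation in [10]. No result of these works is assumed below.

## 2. Higher-order optimality conditions

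Throughout, $p=2k\ge4$ and $f$ is a real function of class $C^p$ near $x^*\in\mathbb R^n$. Put
$$H=f^{(2)}(x^*),\qquad R_1=\operatorname{Ker}H,\qquad R_2=R_1^\perp ,$$
and let $P$ and $P^\perp$ be the orthogonal projectors onto $R_1$ and $R_2$. The pseudoinverse $H^+$ is zero on $R_1$ and inverts $H$ on $R_2$, so $HH^+=P^\perp$. **The letter $z$ always denotes a vector of $R_1$, and $y$ a vector of $R_2$.** In the notation of [1], $z=Pu$ and $y=P^\perp u$.

Derivatives are regarded as symmetric multilinear forms, and $z^l$ stands for $l$ copies of the argument $z$. Define vectors $b_l(z)$ by $\langle b_l(z),u\rangle=f^{(l+1)}(x^*)[u,z^l]$ for $u\in\mathbb R^n$, and set
$$S(z)=f^{(p)}(x^*)[z^p]-\frac{p!}{2(k!)^2}\,\langle H^+b_k(z),b_k(z)\rangle. \tag{2.1}$$
This is the form in conditions (2.8) and (2.14) of [1], where the inner product is written as $\big((f^{(k+1)}(x^*))^TH^+f^{(k+1)}(x^*)\big)[z^p]$.

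In all computations we translate so that $x^*=0$ and $f(0)=0$. Suppose that the usual second-order conditions hold: for some $m_2>0$,
$$\nabla f(x^*)=0,\qquad \langle Hu,u\rangle\ge0\ \ (u\in\mathbb R^n),\qquad \langle Hy,y\rangle\ge m_2\|y\|^2\ \ (y\in R_2). \tag{2.2}$$
Define
$$Q(y)=\tfrac12\langle Hy,y\rangle,\qquad d(z)=H^+\nabla f(z)\in R_2 .$$
Then $Q(y)$ is comparable to $\|y\|^2$, and $d(z)\to0$ as $z\to0$.

Taylor's formula at the point $z$ gives
$$f(z+y)=f(z)+\langle\nabla f(z),y\rangle+\tfrac12f^{(2)}(z+\theta y)[y^2]$$
for some $\theta\in(0,1)$. The linear term equals $\langle Hd(z),y\rangle$. The quadratic term equals $Q(y)+o(\|y\|^2)$ as $(y,z)\to0$, because $f^{(2)}$ is continuous. Completing the square, we obtain the identity on which both proofs rest:
$$\boxed{\,f(z+y)=f(z)-Q(d(z))+Q(y+d(z))+o(\|y\|^2),\qquad (y,z)\to0.\,} \tag{2.3}$$

On the kernel, the Taylor expansions of $f$ and $H^+\nabla f$ are
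$$f(z)=\sum_{j=2}^{p}\frac{f^{(j)}(0)[z^j]}{j!}+o(\|z\|^p),\qquad d(z)=\sum_{l=1}^{k}\frac{H^+b_l(z)}{l!}+o(\|z\|^k). \tag{2.4}$$
Since $\operatorname{Ker}H^+=R_2^\perp$, the term $H^+b_l(z)$ vanishes exactly when $f^{(l+1)}(0)[y,z^l]=0$ for all $y$. Note also that $Q(H^+b)=\frac12\langle H^+b,b\rangle$. Hence, *if each sum in (2.4) reduces to its last term*, then
$$d(z)=O(\|z\|^k),\qquad f(z)-Q(d(z))=\frac{S(z)}{p!}+o(\|z\|^p). \tag{2.5}$$

**Theorem 2.1** (necessary conditions; [1, Theorem 2.1]). *Let $f$ be of class $C^p$, $p=2k\ge4$, near a local minimum point $x^*$. Assume that for all $z\in R_1$*
$$f^{(2l)}(x^*)[z^{2l}]=0,\qquad l=1,\dots,k-1. \tag{2.6}$$
*Then (2.2) holds, and for all $z\in R_1$ and $y\in R_2$*
$$f^{(2l+1)}(x^*)[z^{2l+1}]=0\quad(l=1,\dots,k-1),\qquad f^{(p)}(x^*)[z^p]\ge0, \tag{2.7}$$
$$f^{(l+1)}(x^*)[y,z^l]=0\quad(l=1,\dots,k-1), \tag{2.8}$$
$$S(z)\ge0. \tag{2.9}$$

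*Proof.* At a minimum the gradient vanishes and $H$ is positive semidefinite. The eigenvalues of $H$ on $R_2$ are therefore positive, which gives (2.2).

For fixed $z$ we have $f(tz)\ge0$ for small $t$ of either sign. So the first nonzero term of its expansion (2.4), if there is one, has even degree and a positive coefficient. By (2.6) that degree can only be $p$. This proves (2.7) and shows that $f(tz)=O(t^p)$.

Now take $y=-d(z)$ in (2.3):
$$0\le f(z-d(z))=f(z)-(1+o(1))\,Q(d(z)),\qquad z\to0. \tag{2.10}$$
Thus $Q(d(z))\le2f(z)$ for small $z$, and so $d(tz)=O(|t|^k)$ for each fixed $z$. The terms of degree $l<k$ in the expansion of $d$ must then vanish, which is (2.8).

Each sum in (2.4) has now been reduced to its last term. Substituting (2.5) into (2.10), we find
$$\frac{S(z)}{p!}=\lim_{t\to0}\frac{f(tz-d(tz))}{t^p}\ge0. \tag{2.11}$$
This is (2.9). $\square$

For $p=4$, conditions (2.6) and (2.8) hold automatically because $Hz=0$. This gives the following special case.

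**Corollary 2.1** (necessary conditions of order four). *If $f$ is of class $C^4$ near a local minimum point $x^*$, then (2.2) holds, and for all $z\in R_1$*
$$f^{(3)}(x^*)[z^3]=0,\qquad f^{(4)}(x^*)[z^4]\ge3\langle H^+b_2(z),b_2(z)\rangle\ge0 .$$

**Theorem 2.2** (sufficient conditions; [1, Theorem 2.2]). *Let $f$ be of class $C^p$, $p=2k\ge4$, near $x^*$. Assume (2.2) and (2.6)–(2.8), and suppose that for some $m_p>0$*
$$S(z)\ge m_p\|z\|^p\qquad(z\in R_1). \tag{2.12}$$
*Then there is $m_0>0$ such that, for all sufficiently small $v\in\mathbb R^n$,*
$$f(x^*+v)-f(x^*)\ge m_0\big(\|P^\perp v\|^2+\|Pv\|^p\big). \tag{2.13}$$
*In particular, $x^*$ is a strict local minimum point.*

*Proof.* By (2.6)–(2.8), each sum in (2.4) reduces to its last term, so (2.5) holds. Put
$$z=Pv,\qquad y=P^\perp v,\qquad w=y+d(z),\qquad \rho=\|y\|^2+\|z\|^p .$$
Since $\|y\|^2\le2\|w\|^2+2\|d(z)\|^2$ and $\|d(z)\|^2=O(\|z\|^p)$, there is $C>0$ such that $\rho\le C(\|w\|^2+\|z\|^p)$ for small $v$. With $c=\min(m_2/2,\ m_p/p!)$, formulas (2.3) and (2.5) give
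$$f(v)=Q(w)+\frac{S(z)}{p!}+o(\rho)\ \ge\ \frac cC\,\rho+o(\rho).$$
Hence (2.13) holds with $m_0=c/(2C)$. $\square$

Formula (2.11) also yields the converse.

**Corollary 2.2** (criterion for growth of mixed order). *Let $f$ be of class $C^p$, $p=2k\ge4$, near $x^*$, and assume (2.6). Then (2.13) holds for some $m_0>0$ and all small $v$ if and only if (2.2), (2.7), (2.8) and (2.12) hold. For $p=4$, conditions (2.6) and (2.8) may be omitted.*

*Proof.* One direction is Theorem 2.2. If (2.13) holds, then $x^*$ is a local minimum point, and Theorem 2.1 gives (2.2), (2.7) and (2.8). Moreover, $f(tz-d(tz))\ge m_0t^p\|z\|^p$ for small $t$. By (2.11), condition (2.12) holds with $m_p=p!\,m_0$. $\square$

The first example below shows how $S$ can be computed from $d$. The second shows what the single remainder in (2.3) saves.

**Example 2.1.** Let $f(x)=x_1^2+ax_1x_2^k+x_2^{2k}$ on $\mathbb R^2$, with $k\ge2$ and $x^*=0$. Conditions (2.2) and (2.6)–(2.8) hold. For $z=(0,s)$ we have
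$$d(z)=\left(\tfrac a2s^k,\,0\right),\qquad f(z)-Q(d(z))=\left(1-\tfrac{a^2}4\right)s^p .$$
By (2.5), $S(z)=p!\,(1-a^2/4)s^p$. The origin is therefore a strict minimum point for $|a|<2$, and it is not a minimum point for $|a|>2$. For $|a|=2$ the function is a perfect square and the minimum is not strict. Taking $k=2$ with $a=2$ and $a=1$ recovers the values $0$ and $18s^4$ in the two examples of [1].

**Example 2.2.** Let $f(x)=x_1^2+x_2^4+x_1^2x_2+|x_2|^{9/2}$, with $p=4$ and $x^*=0$. This function is of class $C^4$ but not $C^5$. For $z=(0,s)$ we have $d(z)=0$ and $S(z)=24s^4$, and Theorem 2.2 applies.

The remainder displayed in the sufficiency proof of [1] would here be
$$O\big(|x_1|^3+|x_1||x_2|^3+x_1^2x_2^2+\|x\|^5\big).$$
It covers neither $x_1^2x_2$ (take $x_1=|x_2|^{3/2}$) nor $|x_2|^{9/2}$ (take $x_1=0$), so that expansion needs a small amendment. In the proof above, the first of these terms falls into the remainder of (2.3) and the second into that of (2.4).

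## 3. Conclusion

The necessary and the sufficient conditions of [1] follow, under their original hypotheses, from identity (2.3) and Taylor's formula on the kernel of the Hessian. Necessity comes from choosing $y$ so that the square in (2.3) vanishes, and sufficiency comes from keeping that square. The proof also explains the form $S$: under the hypotheses of either theorem, $S(z)/p!$ is the term of degree $p$ in the value of $f$ after one Newton step from $x^*+z$, taken with the fixed matrix $H^+$.

## References

1. V. Zadachyn, *Higher-order optimality conditions for degenerate unconstrained optimization problems*, Journal of Optimization, Differential Equations and Their Applications, **30** (1) (2022), 88–97.
2. V. M. Zadachin, *Necessary and sufficient conditions for a minimum of mixed order*, Ukrainian Mathematical Journal, **41** (1989), 367–370.
3. W. T. Koiter, *The Stability of Elastic Equilibrium*, thesis, Delft, 1945; English translation, Technical Report AFFDL-TR-70-25, 1970.
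4. J. M. Cushing, *Extremal tests for scalar functions of several real variables at degenerate critical points*, Aequationes Mathematicae, **13** (1975), 89–96.
5. J. Montaldi, T. Tokieda, *Deformation of geometry and bifurcation of vortex rings*, arXiv:1210.5662 (2012).
6. S. J. Gortler, M. Holmes-Cerfon, L. Theran, *Higher order rigidity and energy*, arXiv:2506.03108 (2025).
7. P. Bras, *Convergence rates of Gibbs measures with degenerate minimum*, arXiv:2101.11557 (2021).
8. D. Gromoll, W. Meyer, *On differentiable functions with isolated critical points*, Topology, **8** (1969), 361–369.
9. S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.
10. V. Zadachyn, *Combined methods for solving degenerate unconstrained optimization problems*, Ukrains'kyi Matematychnyi Zhurnal (2024), https://umj.imath.kiev.ua/index.php/umj/article/view/7395.
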